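# Step lengths of proximal algorithms under coercivity: world tours and orthogonal series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which positive sequences are the step lengths of the exact proximal point algorithm for some coercive, lower semicontinuous, possibly nonconvex function on $\mathbb R^n$. The proximal parameter is constant, and steps are measured by a fixed, possibly asymmetric norm, for instance the Euclidean one. For $n=1$ these are the summable sequences, and for $n\ge3$ the square summable ones. For $n=2$ they are the sequences $(a_k)$ such that $\sum a_k\chi_k$ converges almost everywhere for every orthonormal system $(\chi_k)$. The conditions remain necessary for every quasi distance bounded above by a multiple of the Euclidean distance. Sufficiency rests on a theorem that folds a chain of rigid bars of prescribed lengths into a bounded region while keeping a reverse Pythagorean inequality between every two joints. As an application, we describe the possible travel costs in the world tour model of Papa Quiroz, Soubeyran and Oliveira.

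**Keywords** Proximal point methods · Quasi distances · Coercivity · Orthogonal series · Majorizing measures · Traveler problem

## 1 Introduction

Given $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, a quasi distance $q$ and positive parameters $\lambda_k$, the proximal algorithm moves from $x^k$ to

$$x^{k+1}\in\operatorname{arg\,min}\Big\{f(y)+\frac{\lambda_{k+1}}2\,q^2(x^k,y):y\in\mathbb R^n\Big\}.\tag{1.1}$$

The Euclidean case is the method of Martinet (1970). We call $a_k=q(x^k,x^{k+1})$ the *step lengths*.

In 2011, Moreno et al. (2011) proved convergence results for (1.1) under the Kurdyka–Łojasiewicz inequality. In the Euclidean case this inequality gives $\sum a_k<\infty$ for bounded sequences, even for inexact versions of the method (Attouch et al., 2013). Convexity of $f$ has the same effect on the exact Euclidean method (Daniilidis et al., 2015).

In 2023, Papa Quiroz et al. (2023) assumed instead that $f$ is coercive and that $q(x,y)\le\beta\|x-y\|$. They read $x^k$ as the successive stops of a traveler, $a_k$ as the cost of a trip, and coercivity as finiteness of the world. Their descent inequality gives $\sum a_k^2<\infty$. That estimate, however, needs only a lower bound on $f$. It uses neither the finiteness of the world nor its dimension. We therefore ask:

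*Which sequences of travel costs can actually occur in a finite world?*

Suppose that $q(x,y)=p(y-x)$ for a fixed asymmetric norm $p$, and that $\lambda_k$ is constant. We prove that a positive sequence $(a_k)$ occurs for some proper, coercive, lower semicontinuous $f$ if and only if

- $\sum a_k<\infty$, when $n=1$;
- $\sum a_k\chi_k$ converges almost everywhere for every orthonormal system $(\chi_k)$ in $L^2(0,1)$, when $n=2$;
- $\sum a_k^2<\infty$, when $n\ge3$.

For nonincreasing steps, the planar condition is the Rademacher–Menshov condition $\sum a_k^2\log^2(k+2)<\infty$. In our examples every subproblem has exactly one solution, so they do not depend on a rule for breaking ties.

Let us compare this with earlier work. The question is of the kind answered for GMRES by Greenbaum et al. (1996). In nonconvex optimization, Cartis et al. (2010) built slow gradient sequences with prescribed steps, but their iterates escape to infinity. We know of no earlier description of the step lengths of bounded nonconvex proximal sequences, even in the Euclidean case.

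Our necessary conditions use only that the iterates form a noncontracting image of a subset of $(\mathbb R,|s-t|^{1/2})$. Such maps appear in the study of critical values and Hölder images (Bates, 1993; Bates & Norton, 1996; Balka & Keleti, 2023), and the one-dimensional estimate is essentially known from there. Our planar estimate adapts the area recursion of Bădoiu et al. (2006) for ultrametrics; see also de Berg et al. (2013). The link with orthogonal series uses the theorem of Paszkiewicz (2010) and Bednorz (2013).

The main work is the converse, for which a noncontracting image is not enough. Consecutive points must be at distance *exactly* $a_k$, and the separation inequality must hold with constant one, so no loss can be repaired by rescaling. The folding theorem of Sect. 5 meets both requirements. Its layout, cubes separated by gaps and joined by arcs, goes back to Whitney (1935). Here the arcs must be built from the prescribed bars and must close up exactly.

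Section 2 collects the tools, and Sect. 3 states the main theorem. Necessity is proved in Sect. 4. Section 5 constructs the iterates and Sect. 6 the objective function. Section 7 returns to the traveler, and Sect. 8 concludes.

## 2 Basic facts

### 2.1 Quasi distances and asymmetric norms

A *quasi distance* is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$. An *asymmetric norm* is a sublinear function $p$ that is positive outside the origin; symmetric norms are included. It satisfies
$$\alpha\|v\|\le p(v)\le\beta\|v\|$$
for some $\alpha,\beta>0$, and it induces the quasi distance $q(x,y)=p(y-x)$. We write $\partial$ for the limiting subdifferential.

**Lemma 2.1** *Put $\theta=\alpha/(8\beta)$. If the angle between two nonzero vectors $u,v$ is at most $\theta$, then*
$$p(u+v)^2\ge p(u)^2+p(u)p(v)+p(v)^2.$$

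*Proof* Assume $p(u)\ge p(v)$ and put $v'=\|v\|u/\|u\|$. Then $\|v-v'\|\le\theta\|v\|$ and $p(u+v')=p(u)+p(v')$. Since $p$ is $\beta$-Lipschitz,
$$p(u+v)\ge p(u)+p(v)-2\beta\theta\|v\|\ge p(u)+\tfrac34p(v).$$
Square this and use $p(u)\ge p(v)$. □

### 2.2 Orthogonal series

**Definition 2.1** Among sequences $a=(a_k)_{k\ge0}$ of positive numbers, $\mathcal S_1$ consists of the summable ones and $\mathcal S_n$, $n\ge3$, of the square summable ones. The class $\mathcal S_2$ consists of the square summable ones for which $\sum a_k\chi_k$ converges almost everywhere for every orthonormal system $(\chi_k)$ in $L^2(0,1)$.

Square summability in the definition of $\mathcal S_2$ is automatic, as the Rademacher system shows. The classes are invariant under scaling, and $\mathcal S_1\subset\mathcal S_2\subset\mathcal S_3$. In this subsection we normalize $\sum a_k^2\le1$ and put
$$t_k=\sum_{i\ge k}a_i^2,\qquad T_a=\{t_k:k\ge0\}\subset(0,1].$$

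**Proposition 2.1** *If $a\in\mathcal S_2$, there is a probability measure $m$ on $T_a$ such that*
$$M:=\sup_{t\in T_a}\int_0^1 m([t-r^2,t+r^2])^{-1/2}\,dr<\infty.$$

*Proof* See Paszkiewicz (2010) and Bednorz (2013). □

The letters $I,J$ denote dyadic intervals $(i2^{-j},(i+1)2^{-j}]\subset(0,1]$. For $T\subset(0,1]$ put
$$R(J)=\sup_\nu\sum_{I\subset J}\sqrt{|I|\,\nu(I)},\qquad \mathcal R(T)=R((0,1]),$$
where $\nu$ ranges over the finitely supported probability measures on $T\cap J$. If $J$ misses $T$, put $R(J)=0$. If $J$ meets $T$ and has halves $J',J''$, optimizing the masses of the halves gives

$$R(J)=\sqrt{|J|}+\sqrt{R(J')^2+R(J'')^2}.\tag{2.1}$$

We need the following dyadic form of the Paszkiewicz–Bednorz theorem.

**Proposition 2.2** *We have $a\in\mathcal S_2$ if and only if $\mathcal R(T_a)<\infty$.*

*Proof* Let $a\in\mathcal S_2$, and take $m$ and $M$ from Proposition 2.1. Let $I^*$ be the union of $I$ and its two neighbors of the same length. Sums below run over the intervals that meet $T_a$. Splitting the integral into the ranges $|I|/2<r^2\le|I|$ gives $\sum_{I\ni t}\sqrt{|I|/m(I^*)}\le4M$ for $t\in T_a$. Hence every probability measure $\nu$ on $T_a$ satisfies

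$$\sum_I\sqrt{|I|}\,\nu(I)\,m(I^*)^{-1/2}\le4M.\tag{2.2}$$

Summing over the intervals of one length, we have
$$\sum m(I^*)^{1/2}\le3\sum m(I)^{1/2}\le3\Big(\sum m(I)m(I^*)^{-1/2}\Big)^{1/2}\Big(\sum m(I^*)^{1/2}\Big)^{1/2}.$$
Together with (2.2) for $\nu=m$, this gives $\sum_I\sqrt{|I|m(I^*)}\le36M$. The Cauchy–Schwarz inequality and (2.2) now give $\mathcal R(T_a)\le12M$.

Conversely, let $\mathcal R(T_a)<\infty$. Put $J_l=(0,2^{-l}]$ and $I_l=J_l\setminus J_{l+1}$. By (2.1), $\sum_lR(I_l)^2<\infty$. By the definition of $R$ and Cauchy–Schwarz,
$$R(J_l)\le\sum_{j\ge l}2^{-j/2}+\Big(\sum_{j\ge l}R(I_j)^2\Big)^{1/2}\longrightarrow0.$$

We finish by the usual chaining argument. Put $S(t_k)=\sum_{i<k}a_i\chi_i$, so that $\|S(s)-S(t)\|_2^2=|s-t|$. Fix $N$. Let $Y_J$ be the maximum of $|S(t)-S(t_J)|$ over $t\in J\cap\{t_0,\dots,t_N\}$, where $t_J$ is the largest point of that set, and let $Y_J=0$ if the set is empty. Then
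$$\|Y_J\|_2\le\sqrt{|J|}+\big(\|Y_{J'}\|_2^2+\|Y_{J''}\|_2^2\big)^{1/2},$$
and $Y_J=0$ for short $J$. So $\|Y_J\|_2\le R(J)$ by (2.1). Letting $N\to\infty$, we see that the oscillation of $S$ on $T_a\cap J_l$ has $L^2$ norm at most $2R(J_l)$. It therefore decreases to zero almost everywhere. □

### 2.3 A cutting functional

A *block* is a finite, possibly empty interval of integers $B=[i,j)=\{i,\dots,j-1\}$. Put
$$\ell(B)=\sum_{k\in B}a_k,\qquad\delta(B)=\Big(\sum_{k\in B}a_k^2\Big)^{1/2}.$$

Let $n\in\{2,3\}$. A *cutting scheme* of a block $A$ is a sequence $\mathcal P_0=\{A\},\mathcal P_1,\dots$ in which $\mathcal P_{j+1}$ is obtained by cutting each member of $\mathcal P_j$ into $2^n$ consecutive, possibly empty blocks. Define
$$\Psi_n(A)=\sup\sum_{j\ge0}2^{(1-n)j}\sum_{B\in\mathcal P_j}\delta(B),$$
the supremum being over all cutting schemes. Then $\delta(A)\le\Psi_n(A)\le2\ell(A)$, and $\Psi_n$ is monotone under inclusion. If $A$ is cut into $B_1,\dots,B_{2^n}$, then

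$$\Psi_n(A)\ge\delta(A)+2^{1-n}\sum_i\Psi_n(B_i).\tag{2.3}$$

**Lemma 2.2** *Every block $A$ is a concatenation $A_1,\{k_1\},A_2,\{k_2\},\dots$ that ends with $A_{2^n}$ at the latest, where the $A_i$ are blocks with*
$$\Psi_n(A_i)\le\tfrac12\big(\Psi_n(A)-\delta(A)\big).$$

*Proof* Let $A_1$ be the longest initial block that obeys the bound, let $k_1$ be the next index, and continue until $A$ is exhausted. If $k_{2^n}$ existed, each of the $2^n$ blocks $A_i\cup\{k_i\}$ would violate the bound. Extending the last one to the end of $A$, we would get $\Psi_n(A)>\Psi_n(A)$ from (2.3). □

**Lemma 2.3** *If $n\in\{2,3\}$ and $a\in\mathcal S_n$, then $\sup_A\Psi_n(A)<\infty$.*

*Proof* For $n=3$, Cauchy–Schwarz gives $\sum_{B\in\mathcal P_j}\delta(B)\le8^{j/2}\delta(A)$, so $\Psi_3(A)\le4\delta(A)$.

For $n=2$, normalize $\sum a_k^2\le1$ and fix a cutting scheme and a depth $N$. For each of the $4^N$ members $[i,i')$ of $\mathcal P_N$, empty or not, put mass $4^{-N}$ at $t_i$. Call the resulting measure $\nu$.

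To a nonempty $B=[i,i')\in\mathcal P_j$, $j\le N$, corresponds the segment $[t_{i'},t_i]$. It has length $\delta(B)^2$ and mass at least $4^{-j}$. It therefore meets a dyadic interval $I(B)$ with
$$\delta(B)^2\le|I(B)|<2\delta(B)^2,\qquad\nu(I(B))\ge4^{-j}/2.$$
For fixed $j$ these segments do not overlap, so a given $I$ is chosen at most three times. Consequently
$$\sum_{j\le N}2^{-j}\sum_{B\in\mathcal P_j}\delta(B)\le3\sum_I\sqrt{|I|}\sum_{j:\,4^{-j}\le2\nu(I)}2^{-j}\le9\,\mathcal R(T_a).$$
The right side is finite by Proposition 2.2. □

## 3 The problem

We consider $\min\{f(x):x\in\mathbb R^n\}$ under the assumptions of Papa Quiroz et al. (2023):

**(H₁)** $f$ is proper and lower semicontinuous.

**(H₂)** $f(x)\to+\infty$ as $\|x\|\to\infty$.

**(H₃)** $q$ is a quasi distance and $q(x,y)\le\beta\|x-y\|$ for some $\beta>0$.

**(H₄)** $0<\lambda_-\le\lambda_k\le\lambda_+$ for all $k$.

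We call the exact iteration (1.1) **(PAQ)**. By **(IPAQ₀)** we mean the inexact algorithm of those authors without scalar errors. For a fixed $\sigma>0$, it requires

$$f(x^{k+1})\le f(x^k)-\tfrac{\lambda_{k+1}}2a_k^2,\qquad\|\varphi^{k+1}+\lambda_{k+1}a_k\psi^{k+1}\|\le\sigma a_k,\tag{3.1}$$

where $a_k=q(x^k,x^{k+1})$, $\varphi^{k+1}\in\partial f(x^{k+1})$ and $\psi^{k+1}\in\partial q(x^k,\cdot)(x^{k+1})$. Recall that $f$ is *weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.

**Theorem 3.1** *Let $n\ge1$ and let $a=(a_k)_{k\ge0}$ be a sequence of positive numbers.*

*(a) Assume (H₁)–(H₄). If $a$ is the sequence of step lengths of a run of (PAQ), then $a\in\mathcal S_n$. The same holds for (IPAQ₀) when $f$ is weakly convex.*

*(b) Let $q$ be induced by any asymmetric norm on $\mathbb R^n$, let $\lambda_k=\lambda>0$, and let $a\in\mathcal S_n$. Then there are a locally Lipschitz coercive function $f$ and a point $x^0$ such that every subproblem (1.1) has a unique solution and*
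$$q(x^k,x^{k+1})=a_k,\qquad0\notin\partial f(x^{k+1})\qquad(k\ge0).$$

*(c) If in (b) the distance is Euclidean and the ratios $a_{k+1}/a_k$ and $a_k/a_{k+1}$ are bounded, then $f$ can be chosen with a Lipschitz gradient.*

The last condition in (b) means that the stopping test of Papa Quiroz et al. (2023) is never met.

**Remark 3.1** Part (a) fails if arbitrary summable errors $\epsilon_{k+1}$ are added to the right side of the first inequality in (3.1). On the Euclidean line take $f(x)=x^2/2$, $x^k=(-1)^k/(k+1)$, $\lambda_k=1$, $\sigma=2$ and $\epsilon_{k+1}=a_k^2/2$. Then $\sum a_k=\infty$.

## 4 Restrictions on the step lengths

**Proposition 4.1** *Let $T\subset(0,1]$ be finite and nonempty. Suppose that $x:T\to\mathbb R^2$ has image of diameter at most $1$ and that $\|x(s)-x(t)\|^2\ge|s-t|$ for all $s,t\in T$. Then $\mathcal R(T)\le3000$.*

*Proof* Put
$$d(y)=\operatorname{dist}(y,x(T)),\qquad F(y)=\min_{t\in T}\{t+2\|y-x(t)\|^2\}.$$
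Suppose that $t$ attains the minimum, and let $r=\|y-x(t)\|$. Comparison with a nearest point of $x(T)$ gives $2r^2\le2d(y)^2+(r+d(y))^2$, so $r\le3d(y)$. Hence $\|\nabla F\|\le12d$ almost everywhere. Moreover, $|s-t|\le2\|y-x(s)\|^2+2\|y-x(t)\|^2$ for all $s,t\in T$, which gives

$$|F(y)-t|\le2\|y-x(t)\|^2\qquad(t\in T).\tag{4.1}$$

For a dyadic interval $J$ define
$$G_J=d^2+\operatorname{dist}(F,J),\qquad E_J=\{G_J<2|J|\},\qquad E'_J=\{G_J\le|J|\},$$
$$w(J)=|J|^{-1/2}\int_{E_J}d(y)\,dy,\qquad W(J)=\sum_{I\subset J}w(I).$$
The function $u=\min\{1,(2-G_J/|J|)_+\}$ is Lipschitz with compact support. It equals $1$ on $E'_J$, vanishes outside $E_J$, and satisfies $\|\nabla u\|\le14d/|J|$ almost everywhere. The planar Sobolev inequality $\|u\|_2\le\frac12\|\nabla u\|_1$ yields

$$w(J)\ge\tfrac17\sqrt{|J|\operatorname{area}(E'_J)}.\tag{4.2}$$

If $y\in E_I$, then $|I|>d(y)^2/2$. A given $y$ lies in $E_I$ for at most five intervals $I$ of each length. Summing a geometric series, we obtain

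$$\sum_{I:\,y\in E_I}|I|^{-1/2}d(y)\le25.\tag{4.3}$$

Now let $J$ meet $T$, and put $S=W(J')+W(J'')$. Since $E_I\subset E'_J$ for $I\subsetneq J$, (4.3) gives $\operatorname{area}(E'_J)\ge S/25$. By (4.1), $E'_J$ contains a disc of radius $\sqrt{|J|/3}$, so $\operatorname{area}(E'_J)\ge|J|$ as well. Averaging the two resulting forms of (4.2), we get

$$W(J)=S+w(J)\ge S+\frac{\sqrt{|J|S}}{70}+\frac{|J|}{14}\ge\Big(\sqrt S+\frac{\sqrt{|J|}}{140}\Big)^2.\tag{4.4}$$

We claim that $R(J)\le140\sqrt{W(J)}$ for every $J$. This is trivial if $J$ misses $T$. If $J$ contains exactly one point of $T$, then $R(J)\le4\sqrt{|J|}$ and $W(J)\ge|J|/7$. So the claim holds for all short intervals, and (2.1) and (4.4) carry it from the halves of $J$ to $J$.

Finally, $E_{(0,1]}$ contains every $E_I$ and lies in a disc of radius $1+\sqrt2$. By (4.3), $W((0,1])\le25\pi(1+\sqrt2)^2$, and the result follows. □

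**Lemma 4.1** *Let $(y^k)$ be bounded in $\mathbb R^n$ and let $b_k>0$. If, for some $K$,*
$$\sum_{i\le k<j}b_k^2\le K^2\|y^i-y^j\|^2\qquad(i<j),$$
*then $b\in\mathcal S_n$.*

*Proof* After scaling, $K=1$ and $(y^k)$ has diameter at most $1$. Then $\sum b_k^2\le1$, which settles the case $n\ge3$. For $n=2$, apply Proposition 4.1 to $t_k\mapsto y^k$ on the finite subsets of $T_b$, and then use Proposition 2.2.

For $n=1$, give the edge $\{i,j\}$, $i<j$, of the complete graph on $\{0,\dots,N\}$ the weight $\max_{i\le k<j}b_k$. This is at most $|y^i-y^j|$. The path $0,1,\dots,N$ is a minimum spanning tree, because every other edge is a heaviest edge of the cycle it closes. Listing the points $y^i$ from left to right gives a spanning tree of weight at most $1$. Hence $\sum_{k<N}b_k\le1$. □

*Proof of Theorem 3.1(a)* For both algorithms, $f(x^k)$ is finite for $k\ge1$, and the first inequality in (3.1) holds. So $(x^k)$ is bounded by (H₂).

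For (PAQ), compare $x^{i+1}$ with $x^j$ in the subproblem at $x^i$, and add the descent inequalities for $i<k<j$. This gives

$$\sum_{i\le k<j}\lambda_{k+1}a_k^2\le\lambda_{i+1}\,q^2(x^i,x^j)\qquad(i<j).\tag{4.5}$$

By (H₃) and (H₄), Lemma 4.1 applies.

For (IPAQ₀), the function $q(x^k,\cdot)$ is $\beta$-Lipschitz, so $\|\varphi^i\|\le(\sigma+\lambda_+\beta)a_{i-1}$. Call $i\ge1$ *regular* if $a_{i-1}\le2a_i$. For regular $i$ and $j>i$, put $u=\delta[i,j)$ and $r=\|x^i-x^j\|$. Weak convexity gives
$$\tfrac{\lambda_-}2u^2\le f(x^i)-f(x^j)\le2(\sigma+\lambda_+\beta)ur+\tfrac\rho2r^2.$$
Thus $u\le Kr$, with $K$ independent of $i$ and $j$.

If there are finitely many regular indices, then $a\in\mathcal S_1\subset\mathcal S_n$. Otherwise list them as $i_0<i_1<\cdots$, and put $B_l=[i_l,i_{l+1})$ and $b_l=\delta(B_l)$. Lemma 4.1, applied to $(x^{i_l})$, gives $b\in\mathcal S_n$. Inside $B_l$ each step is less than half the preceding one, so $\ell(B_l)\le2b_l$. This settles the cases $n\ne2$.

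For $n=2$, the functions $b_l^{-1}\sum_{k\in B_l}a_k\chi_k$ are orthonormal. Hence the partial sums of $\sum a_k\chi_k$ converge almost everywhere along $(i_l)$. Also
$$\sum_l\Big\|\sum_{k\in B_l}a_k|\chi_k|\Big\|_2^2\le4\sum_lb_l^2<\infty,$$
so their oscillation inside $B_l$ tends to zero almost everywhere. □

## 5 Folding a chain of prescribed bars

In this section $q(x,y)=p(y-x)$. Choose a vector $e_1$ with $p(e_1)=1$ and a linear functional $\xi\le p$ with $\xi(e_1)=1$. Use $e_1$ and a basis of $\ker\xi$ as coordinates. Then

$$p(e_1)=1,\qquad p(v)\ge v_1\quad\text{for all }v.\tag{5.1}$$

The Euclidean norm and the constants $\alpha\le1\le\beta$ and $\theta$ now refer to these coordinates.

### 5.1 Chains and roads

For constant $\lambda_k$, (4.5) says that $q(x^i,x^j)\ge\delta[i,j)$. To obtain unique minimizers we ask for slightly more. Put
$$\hat\delta(B)=\Big(2\delta(B)^2-\max_{k\in B}a_k^2\Big)^{1/2},\qquad\hat\delta(\emptyset)=0.$$
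Then $\delta\le\hat\delta\le\sqrt2\,\delta$ and $\hat\delta(\{k\})=a_k$. For adjacent nonempty blocks, $\hat\delta(B\cup B')^2-\hat\delta(B)^2-\hat\delta(B')^2$ is the smaller of $\max_Ba_k^2$ and $\max_{B'}a_k^2$. Therefore

$$\hat\delta(B\cup B')^2\le\hat\delta(B)^2+\hat\delta(B)\hat\delta(B')+\hat\delta(B')^2.\tag{5.2}$$

In particular, $\hat\delta$ is subadditive and $\hat\delta\le\ell$.

**Definition 5.1** A *chain* is a finite or infinite sequence of points such that
$$q(x^k,x^{k+1})=a_k,\qquad q(x^i,x^j)\ge\hat\delta[i,j)\quad(i<j).$$
An *$s$-folding* of the block $A=[u,v)$ is a chain $x^u,\dots,x^v$ in $[0,s]^n$ with $x^u=0$, $x^v=se_1$ and

$$x^k_1\ge\hat\delta[u,k),\qquad s-x_1^k\ge\hat\delta[k,v)\qquad(u\le k\le v).\tag{5.3}$$

Fix a nonempty block $A$ and write $\delta=\delta(A)$. For a curve $\Gamma$ put $D(\tau,\tau')=q(\Gamma(\tau),\Gamma(\tau'))$.

**Definition 5.2** A *road* is a $C^1$ curve $\Gamma:\mathbb R\to\mathbb R^n$ with nonvanishing derivative, tending to infinity at both ends, with the following property. Whenever $\tau<\tau'$ and $D(\tau,\tau')\le2\delta$, all its tangents on $[\tau,\tau']$ make an angle at most $\theta/2$ with $\Gamma'(\tau)$.

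**Lemma 5.1** *Let $\Gamma$ be a road.*

*(i) If $\tau<\tau'$ and $D(\tau,\tau')\le2\delta$, then $\Gamma[\tau,\tau']$ has Euclidean length at most $2D(\tau,\tau')/\alpha$, and $D$ is strictly smaller on every proper subinterval of $[\tau,\tau']$.*

*(ii) For $k\in A$ and $\tau\in\mathbb R$ there is a number $N_k(\tau)>\tau$ such that, for $\tau'>\tau$, the difference $D(\tau,\tau')-a_k$ has the sign of $\tau'-N_k(\tau)$. The map $N_k$ is an increasing bijection of $\mathbb R$.*

*(iii) If $[i,j)\subset A$ and $\tau_{k+1}=N_k(\tau_k)$ for $i\le k<j$, then $D(\tau_i,\tau_j)\ge\hat\delta[i,j)$.*

*Proof* In (i), all forward chords of the arc are nonzero and lie in a convex circular cone of half-angle $\theta/2$. So the arc is at most twice as long as its chord. For $\tau<\tau''<\tau'$, Lemma 2.1 gives

$$D(\tau,\tau')^2\ge D(\tau,\tau'')^2+D(\tau,\tau'')D(\tau'',\tau')+D(\tau'',\tau')^2.\tag{5.4}$$

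This proves (i).

Since $\Gamma$ tends to infinity at both ends, the equation $D(\tau,\tau')=a_k$ can be solved with $\tau<\tau'$ when either variable is given. As $a_k\le\delta$, (i) gives the sign rule and shows that no solution interval properly contains another. This proves (ii).

Statement (iii) is trivial if $D(\tau_i,\tau_j)>2\delta$. Otherwise it follows from (5.2) and (5.4) by induction on $j-i$. □

### 5.2 The folding theorem

**Theorem 5.1** *Let $n\in\{2,3\}$. There is a constant $C$, depending only on $p$ and the chosen coordinates, such that a nonempty block $A$ has an $s$-folding whenever*
$$C\,\Psi_n(A)\le s\le\ell(A).$$

*Proof* Fix a smooth function $\zeta:\mathbb R\to[0,1]$, supported in $[\frac14,\frac34]$, whose total variation exceeds $30\beta/\alpha$. Put
$$\kappa=\frac{60}{\alpha\theta},\qquad C=\max\Big\{10\kappa,\ \frac{4\|\zeta''\|_\infty}\theta\Big\}.$$
We use strong induction on the number of indices in $A=[u,v)$. Note that $s\ge C\delta$.

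**Case 1: $\ell(A)\le15\beta s$.** For $h\in[0,1]$ let
$$\Gamma_h(\tau)=s\big(\tau e_1+h\zeta(\tau)e_2\big).$$
By (5.1), $D(\tau,\tau')\le2\delta$ forces $\tau'-\tau\le2/C$. On such an interval the tangent turns by at most $2\|\zeta''\|_\infty/C\le\theta/2$. So $\Gamma_h$ is a road.

Put $\tau_u=0$ and $\tau_{k+1}=N_k(\tau_k)$. By the sign rule in Lemma 5.1(ii), $N_k(\tau)$ is continuous in $(h,\tau)$, so $\tau_v$ is continuous in $h$. For $h=0$ we have $\tau_v=\ell(A)/s\ge1$. For $h=1$ the arc covered has length at most $2\ell(A)/\alpha\le30\beta s/\alpha$, so $\tau_v<1$. Choose $h$ with $\tau_v=1$.

The points $x^k=\Gamma_h(\tau_k)$ form a chain in $[0,s]^n$ by Lemma 5.1(iii). The first inequality in (5.3) is clear if $x_1^k\ge2\delta$. Otherwise $x^k$ lies on the initial straight part of the road, and $x_1^k=\ell[u,k)\ge\hat\delta[u,k)$. The second inequality is checked in the same way on the final straight part.

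**Case 2: $\ell(A)>15\beta s$.** We lead a road along $2^n$ smaller cubes and store the excess length inside them.

*Step 1: the cubes and the road.* Put
$$g=\kappa\delta,\qquad r=g/10,\qquad s'=s/2-4g.$$
Then $s'\ge g$ and $2\delta\le2\delta/\alpha<r$. Consider the $2^n$ cubes
$$z+[0,s']^n,\qquad z_1\in\{2g,s/2\},\quad z_2,\dots,z_n\in\{0,s/2\}.$$

Let $P_1$ be the segment from $ge_1$ to $(s-3g)e_1$. For $m=2,\dots,n$, define a path $P_m$ from $ge_1$ to $(s-(4-m)g)e_1$ as follows:

1. Follow $P_{m-1}$, and then move by $(s/2-g)e_m$.
2. Move in the direction $-e_1$ until the first coordinate is $g$, and then move by $ge_m$.
3. Follow $P_{m-1}+\frac s2e_m$, move by $ge_1$, and then move by $-\frac s2e_m$.

Extend $P_n$ at both ends by rays along the first axis. The result is a simple path with edges parallel to the axes. Each cube meets exactly one maximal edge of the path, which we call its *row*. The row runs in the direction $e_1$ along the side $z+[0,s']e_1$ of the cube.

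In each coordinate, the distinct values taken at corners of the path and of the cubes differ by at least $g$. Hence any two disjoint objects among the edges and the cubes are at distance at least $g$.

Round each corner by a quarter circle of radius $r$. Let $\Gamma$ be the resulting curve, parametrized by Euclidean arc length with $\Gamma(0)=0$ and $\Gamma(L)=se_1$. Then $\Gamma[0,L]\subset[0,s]^n$. The length of $P_m$ is at most $3s$ plus twice that of $P_{m-1}$, so $L\le14s$.

We check that $\Gamma$ is a road. Assign each half of a rounding arc to the adjacent edge. Two points with $D\le2\delta$ are less than $r$ apart. So either they belong to one edge, or they belong to consecutive edges and lie within $4r$ of the common corner. In both cases the tangents between them stay within $\pi/4$ of a fixed direction. The arc between them thus has length at most $2\sqrt2\,\delta/\alpha$, and its tangent turns by at most $2\sqrt2\,\delta/(\alpha r)\le\theta/2$.

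Number the cubes $Q_1,\dots,Q_{2^n}$ along the road. Write $Q_i=\Gamma(b_i)+[0,s']^n$ and $c_i=b_i+s'-\delta$. The road meets $Q_i$ in $\Gamma[b_i,c_i+\delta]$, and these parameter intervals are disjoint and lie in $(0,L)$. Every point of the road within distance $r$ of $Q_i$ lies on the straight part of its row. Also,

$$N_k(\tau)=\tau+a_k\le\tau+\delta\qquad(b_i\le\tau\le c_i).\tag{5.5}$$

*Step 2: laying the bars from both ends.* Split $A$ as in Lemma 2.2. Define a forward sequence, which is held back at $c_i$ until $A_i$ is used up:
$$\tau_u^+=0,\qquad\tau_{k+1}^+=\begin{cases}\min\{N_k(\tau_k^+),c_i\},&k\in A_i,\\ N_k(\tau_k^+),&k=k_i.\end{cases}$$
By (5.5) and the monotonicity of $N_k$, this sequence is nondecreasing and

$$\tau_{k+1}^+\le c_i+\delta\qquad(k\in A_i\text{ or }k=k_i).\tag{5.6}$$

In particular $\tau_v^+<L$.

Define a backward sequence by $\tau_v^-=L$ and $\tau_k^-=N_k^{-1}(\tau_{k+1}^-)$. Bar $k$ covers an arc of length at least $a_k/\beta$, so $\tau_u^-\le L-\ell(A)/\beta<0$.

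Let $m$ be the first index with $\tau_m^-\ge\tau_m^+$, so that $u<m\le v$. Put $\tau_k=\tau_k^+$ for $k<m$ and $\tau_k=\tau_k^-$ for $k\ge m$. At the junction,
$$\tau_m^+\le\tau_m^-=N_{m-1}(\tau_{m-1}^-)<N_{m-1}(\tau_{m-1}^+).$$
Thus the forward sequence was held back at this step. That is, $m-1\in A_i$ for some $i$, $\tau_m^+=c_i$, and $\tau_m\in[c_i,c_i+\delta]$.

We now have $\tau_u=0$, $\tau_v=L$, and $\tau_k\le\tau_{k+1}\le N_k(\tau_k)$ for all $k\in A$. Call $k$ *slack* if the last inequality is strict. Every slack $k$ is smaller than $m$, belongs to some $A_i$, and satisfies $\tau_{k+1}\in[c_i,c_i+\delta]$.

*Step 3: folding the slack bars.* Suppose that $A_i$ contains a slack index. Let $v_i-1$ be the last one, and let $u_i$ be the first index with $\tau_{u_i}\ge b_i$. By (5.5) and monotonicity, $\tau_{u_i}\le b_i+\delta<c_i$. Hence $u<u_i<v_i\le m$, and $B_i=[u_i,v_i)$ contains all slack indices of $A_i$. Since $\tau_{u_i}^+=\tau_{u_i}\ge b_i$, (5.6) shows that $B_i\subset A_i$.

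Put $s_i=\tau_{v_i}-\tau_{u_i}\in[s'-2\delta,s']$. This part of the road is straight, so $s_i\le\ell(B_i)$. By Lemma 2.2 and $C\ge8\kappa+4$,
$$C\Psi_n(B_i)\le\frac s2-\frac{C\delta}2\le s'-2\delta\le s_i.$$
By induction, $B_i$ has an $s_i$-folding. Translate it by $\Gamma(\tau_{u_i})$ to define $x^{u_i},\dots,x^{v_i}$. These points lie in $Q_i$, and $x^{v_i}=\Gamma(\tau_{v_i})$.

For all other indices put $x^k=\Gamma(\tau_k)$. Then $q(x^k,x^{k+1})=a_k$ for every $k\in A$.

*Step 4: separation.* Let $k<l$. To prove $q(x^k,x^l)\ge\hat\delta[k,l)$, we may assume that $q(x^k,x^l)\le2\delta$, so that $\|x^k-x^l\|<r$. Call an index *inner* if it lies strictly between some $u_i$ and $v_i$.

Suppose that neither $k$ nor $l$ is inner. Since $s_i>2\delta$, Lemma 5.1(i) shows that $[k,l)$ contains no $B_i$. It therefore contains no slack index, and Lemma 5.1(iii) applies.

Suppose that $u_i<l<v_i$. If $k\ge u_i$, the inequality holds by induction. If $k<u_i$, then $x^k$ lies within $r$ of $Q_i$. It is thus in no other cube, and it lies on the straight part of the row of $Q_i$. The segment from $x^k$ to $x^{u_i}$ meets no other cube, so $x^{u_i}-x^k=\ell[k,u_i)\,e_1$. By (5.1), and by (5.3) for $B_i$,
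$$q(x^k,x^l)\ge x^l_1-x^k_1\ge\ell[k,u_i)+\hat\delta[u_i,l)\ge\hat\delta[k,l).$$
If $u_i<k<v_i$, the same argument applies at the other end of $B_i$, with the second inequality in (5.3).

Finally, a point with $x_1^k<2\delta$ lies on the initial straight part of the road, before every cube. A point with $s-x_1^k<2\delta$ lies on the final straight part, after every cube. So (5.3) for $A$ follows as in Case 1. □

**Corollary 5.1** *For every $n\ge1$, every asymmetric norm on $\mathbb R^n$ and every $a\in\mathcal S_n$, there is a bounded infinite chain.*

*Proof* If $\sum a_k<\infty$, take $x^k=\ell[0,k)e_1$. Otherwise $n\ge2$, and by passing to a subspace we may assume $n\le3$. The number $s=C\sup_A\Psi_n(A)$ is finite by Lemma 2.3. For all large $N$, Theorem 5.1 gives an $s$-folding of $[0,N)$. The conditions defining a chain are closed, so a diagonal argument gives an infinite chain in $[0,s]^n$. □

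## 6 Construction of the objective function

Multiplying $f$ by a constant, we may take $\lambda=2$. Let $(x^k)$ be the chain of Corollary 5.1, and let $X$ be the closure of $\{x^k:k\ge1\}$. The supremum used below is the standard way to obtain a potential from prescribed choices; compare Rochet (1987).

*Proof of Theorem 3.1(b)* Put
$$\eta_k=2^{-k-1}\min_{i\le k}a_i^2,\qquad F_k=\sum_{i\ge k}(a_i^2+\eta_i),\qquad V_k=F_{k+1}+a_k^2=F_k-\eta_k,$$
and let $\Pi_i(y)=V_i-q^2(x^i,y)$. Then $\Pi_i(x^{i+1})=F_{i+1}$. For $j\le i$ we have, on all of $\mathbb R^n$,

$$\Pi_i\le V_j<F_j.\tag{6.1}$$

For $j\ge i+2$, put $\mu_i=\min\{a_i^2,a_{i+1}^2\}$. Then $\hat\delta[i,j)^2\ge\delta[i,j)^2+\mu_i$ and $\sum_{k>i}\eta_k\le\mu_i/2$. Hence

$$F_j-\Pi_i(x^j)=q^2(x^i,x^j)-\delta[i,j)^2-\sum_{i<k<j}\eta_k\ge\mu_i/2.\tag{6.2}$$

Define
$$f(y)=\max\Big\{0,\sup_{i\ge0}\Pi_i(y)\Big\}+\operatorname{dist}(y,X)^2.$$
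Since the chain is bounded, $f$ is locally Lipschitz and coercive. By (6.1) and (6.2), $f(x^j)=F_j$ for $j\ge1$.

For every $y$,
$$f(y)+q^2(x^i,y)\ge V_i+\operatorname{dist}(y,X)^2,$$
and the left side equals $V_i$ at $y=x^{i+1}$. Any other minimizer would lie in $X$. The points $x^j$, $j\ne i+1$, are excluded by (6.1) and (6.2). Their cluster points are excluded because (6.2) is uniform in $j$. So $x^{i+1}$ is the unique minimizer.

Each $x^j$, $j\ge1$, is isolated in $X$, because $q(x^j,x^l)\ge a_j$ for $l>j$. By (6.1) and (6.2), we have $f=\Pi_k+\|\cdot-x^{k+1}\|^2$ near $x^{k+1}$. Therefore
$$\partial f(x^{k+1})\subset-2a_k\,\partial p(x^{k+1}-x^k).$$
The set on the right does not contain $0$, since $x^{k+1}-x^k$ does not minimize $p$. □

*Proof of Theorem 3.1(c)* Let $\Lambda$ bound both ratios, and put $c=1/(2+2\Lambda^2)\le\frac14$. In a block $B$ with at least two indices, the longest bar has a neighbor at least $1/\Lambda$ times as long. Hence $\hat\delta(B)^2\ge(1+2c)\delta(B)^2$.

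Define $F_k$, $V_k$ and $\Pi_k$ as above, now with $\eta_k=ca_k^2$. For $j\ge i+2$,
$$F_j-\Pi_i(x^j)\ge\tfrac c{1+2c}\|x^j-x^i\|^2,\qquad\|x^j-x^{i+1}\|\le2\|x^j-x^i\|.$$
For $j\le i$, we have $F_j-\Pi_i(x^j)\ge ca_i^2+\|x^j-x^i\|^2$. Thus in all cases

$$F_j-\Pi_i(x^j)\ge\tfrac c6\|x^j-x^{i+1}\|^2.\tag{6.3}$$

Put $g_j=-2(x^j-x^{j-1})$. For distinct $j,l\ge1$,
$$|F_j-F_l|\le2\|x^j-x^l\|^2,\qquad\|g_j\|\le2\Lambda\|x^j-x^l\|.$$
These bounds imply the compatibility conditions of Whitney's extension theorem (Stein, 1970, Chap. VI). So there is a function $\tilde f$ with Lipschitz gradient such that $\tilde f(x^j)=F_j$ and $\nabla\tilde f(x^j)=g_j$ for $j\ge1$.

The gradient of $\tilde f-\Pi_i$ vanishes at $x^{i+1}$ and has a Lipschitz constant $L_0$ independent of $i$. Given $y$, let $z$ be a nearest point of $X$, and put $d=\|y-z\|$ and $d'=\|z-x^{i+1}\|$. By (6.3), which extends to $X$ by continuity,
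$$(\tilde f-\Pi_i)(y)\ge\tfrac c6d'^2-L_0dd'-\tfrac{L_0}2d^2\ge\tfrac c{12}d'^2-L_1d^2,$$
with $L_1$ independent of $i$ and $y$.

A multiple $\omega$ of the square of the regularized distance to $X$ (Stein, 1970, Chap. VI) has a Lipschitz gradient, vanishes on $X$, and satisfies $\omega\ge\operatorname{dist}(\cdot,X)^2$. For large $K>L_1$, the function $f=\tilde f+K\omega$ is coercive, and $f-\Pi_i$ is nonnegative and vanishes only at $x^{i+1}$. Finally, $\nabla f(x^{i+1})=g_{i+1}\ne0$. □

## 7 Application to location theory: the costs of a world tour

In the model of Papa Quiroz et al. (2023), a traveler at $x$ compares the utility of a place $y$ with a multiple of the squared travel cost $q^2(x,y)$. Always choosing the best move gives (PAQ), with $f$ equal to a constant minus the utility. Their direction-dependent costs, and their weighted version of these costs on $\mathbb R^n$, come from asymmetric norms. So Theorem 3.1 tells an observer who sees only an infinite list of positive travel costs whether some utility could explain it.

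On a line, the total cost of the tour must be finite. In dimension three or more, only the total disutility $\sum a_k^2$ must be finite. On a planar map the answer lies strictly between these two conditions.

**Corollary 7.1** *Fix an asymmetric norm on $\mathbb R^2$ and a constant parameter $\lambda>0$. A positive nonincreasing sequence is the sequence of step lengths of (PAQ) for some $f$ satisfying (H₁) and (H₂) if and only if*
$$\sum_ka_k^2\log^2(k+2)<\infty.$$

*Proof* This condition implies $a\in\mathcal S_2$ by the Rademacher–Menshov theorem (Kashin & Saakyan, 1989). For nonincreasing sequences it is also necessary, by Tandori (1957). Apply Theorem 3.1. □

**Example 7.1** Let $a_k=(k+2)^{-1/2}\log^{-\gamma}(k+2)$ with $\gamma>0$. These costs never occur on a line. They occur in the plane exactly when $\gamma>3/2$, and in higher dimensions exactly when $\gamma>1/2$. Whenever they occur for the Euclidean distance, the utility can be taken with a Lipschitz gradient.

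**Remark 7.1** The plane is the only dimension in which the order of the costs matters. By Tandori (1962), all rearrangements of a positive nonincreasing sequence lie in $\mathcal S_2$ if and only if
$$\sum_m\Big(\sum_{2^{2^m}<k\le2^{2^{m+1}}}a_k^2\log^2k\Big)^{1/2}<\infty.$$
A nonincreasing sequence with $a_k^{-2}=k\log^3k\,(\log\log k)^2$ for large $k$ fails this test but satisfies the condition of Corollary 7.1. These costs can therefore be paid in decreasing order, while some other order is impossible for every $f$, $q$ and $(\lambda_k)$ satisfying (H₁)–(H₄) on $\mathbb R^2$.

## 8 Conclusions

For a fixed asymmetric norm and a constant parameter, we have described all positive sequences of step lengths of the exact proximal algorithm on coercive lower semicontinuous functions. The answer depends on the dimension but not on the norm. No further sequences appear if we allow any quasi distance satisfying (H₃), parameters satisfying (H₄), or, for weakly convex functions, the relative errors in (3.1).

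Our construction uses the translation invariance and homogeneity of $q$. We have not determined which other quasi distances realize the whole class $\mathcal S_n$. We also leave open the corresponding description when $f$ is required to be convex.
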